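# Kernel Density Estimation for Smooth Spatial Processes: the $L_1$ Theory without Dependence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary random fields of two kinds: linear fields with nonsingular covariance whose innovations have a density and finite variance, and Malliavin differentiable functionals of Gaussian innovations with an almost surely invertible Malliavin matrix. We show that the values of such a field on any sufficiently sparse set of sites can be turned into an i.i.d. sample by altering an arbitrarily small proportion of them. Consequently, the kernel density estimator converges almost surely in $L_1$ under the bandwidth conditions of the i.i.d. case. No mixing condition, rate of dependence, or regularity of the density is assumed. Under a stronger nondegeneracy condition, the whole sample is i.i.d. up to its order and a vanishing proportion of points, and the bandwidth conditions are also necessary. The main tool is a dimension-free inequality: a perturbation of a standard Gaussian vector that is small in Sobolev norm is small in Hamming transport distance.

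*AMS 2020 subject classifications.* Primary 62G07, 60G60; Secondary 60H07, 60E15.
*Key words and phrases.* Coupling, kernel density estimator, $L_1$ theory, long memory, Malliavin calculus, Ornstein distance.

## 1 Introduction

Spatial data are often dependent over long distances, and the speed at which the dependence fades is seldom known. Our aim is to justify nonparametric methods for such data without any information on that speed.

Let $\{e_{\mathbf i},\mathbf i\in\mathbb Z^N\}$ be i.i.d., and consider the $\mathbb R^d$-valued random field
$$X_{\mathbf j}=g(e_{\mathbf j-\mathbf i},\ \mathbf i\in\mathbb Z^N).\tag{1.1}$$
The field is *linear* if the innovations are centered vectors in $\mathbb R^{\tilde d}$ with identity covariance and
$$X_{\mathbf j}=\sum_{\mathbf i}a_{\mathbf i}e_{\mathbf j-\mathbf i},\qquad \sum_{\mathbf i}\|a_{\mathbf i}\|^2<\infty .\tag{1.2}$$
Observations are made on the rectangle $\mathcal I_{\mathbf n}=\prod_k\{1,\dots,n_k\}$, which has $\hat{\mathbf n}$ sites, and $\mathbf n\to\infty$ means $\min_kn_k\to\infty$. Let $f$ be the density of $X_{\mathbf 0}$. For an arbitrary probability density $K$ and a bandwidth $b=b_{\mathbf n}$, set
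$$f_{\mathbf n}(x)=\frac1{\hat{\mathbf n}b^d}\sum_{\mathbf j\in\mathcal I_{\mathbf n}}K\Big(\frac{x-X_{\mathbf j}}b\Big),\qquad J_{\mathbf n}=\int|f_{\mathbf n}-f| .$$

For i.i.d. data with any density, Devroye (1983) proved that convergence of $J_{\mathbf n}$ to zero, in probability or almost surely, is equivalent to
$$b\to0\quad\text{and}\quad\hat{\mathbf n}b^d\to\infty .\tag{1.3}$$
Ergodicity cannot replace independence, either for this estimator (Györfi and Lugosi 1992) or for any other (Adams and Nobel 1998).

Positive results for dependent data therefore usually impose a rate. Carbon, Hallin and Tran (1996) work with strong mixing coefficients. Hallin, Lu and Tran (2004), whose paper is our starting point, removed mixing and treated the model (1.1). They measure the mean square error $v(m)$ made in approximating $X_{\mathbf 0}$ from the innovations within distance $m$. When $v(m)=o(m^{-a})$, they obtain weak consistency for bounded $f$ and Lipschitz $K$ if $\hat{\mathbf n}b^{d+2(d+1)N/a}\to\infty$. For $d=1$ and Lipschitz $f$ and $K$, El Machkouri (2014) reached (1.3) under a condition which, for linear fields, reads $\sum|\mathbf i|^{5N/2}|a_{\mathbf i}|<\infty$. See also Wang and Woodroofe (2014) and Hang, Steinwart, Feng and Suykens (2018).

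Rates can be avoided for absolutely regular sequences, by the coupling lemma of Berbee (1979). They can also be avoided by martingale methods when the present has a conditional density given the past (Györfi 1981; Wu and Mielniczuk 2002). Neither approach covers all Gaussian processes of the form (1.2), as an example in Section 3 shows.

We prove that no rate is needed when $g$ is differentiable and nondegenerate. The hypothesis is the classical criterion of Bouleau and Hirsch (1991) for the existence of $f$. We show that this one-site condition already yields a Berbee-type coupling of the field with an i.i.d. sample, so that (1.3) implies strong consistency. The same holds for every linear field with nonsingular covariance whose innovations have a density. For discrete innovations, which Hallin, Lu and Tran allow and which occur in the example of Andrews (1984), such a rate-free statement is false.

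The nonlinear result rests on an inequality (Theorem 2.4) that appears to be new. In a fixed dimension, Sobolev convergence to a nondegenerate map is known to imply convergence of laws in total variation; see Alexandrova, Bogachev and Pilipenko (1999). Related quantitative bounds, which use second derivatives, are in Nourdin and Poly (2013) and Kosov and Zhukova (2026). In our problem the dimension is proportional to the sample size, and the two laws may be mutually singular. We bound their Hamming transport distance, uniformly in the dimension and using first derivatives only.

Section 2 states the main results, and Section 3 treats linear fields. Section 4 collects lemmas. In Section 5 we devise an adapted selection of coordinates and deduce the transport inequality. The remaining proofs are in Section 6.

## 2 Assumptions and main results

We write $|\cdot|$ for the Euclidean norm of a vector, the maximum norm of a site, and the cardinality of a set. For matrices, $\|\cdot\|$ is the Hilbert–Schmidt norm and $\|\cdot\|_*$ the trace norm. The letter $C$ denotes absolute constants.

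For two random families indexed by a finite set $\Lambda$, Ornstein's distance between their laws is
$$\bar d(X,Y)=\inf\frac1{|\Lambda|}\sum_{j\in\Lambda}\mathrm P(X_j\ne Y_j),$$
where the infimum is over all couplings. Note that it demands exact equality of the coupled values. Let $\{Y_{\mathbf j}\}$ be i.i.d. with the law of $X_{\mathbf 0}$, and put
$$\kappa(m)=\sup_\Lambda\bar d(X_\Lambda,Y_\Lambda).$$
The supremum is over finite *$m$-separated* sets $\Lambda\subset\mathbb Z^N$, that is, sets whose distinct sites are at distance at least $m$.

For the nonlinear results, let $e_{\mathbf i}=(G_{\mathbf i},U_{\mathbf i})$. Here $G_{\mathbf i}$ is a finite or infinite sequence of independent standard normal variables, and $U_{\mathbf i}$ is an arbitrary random element of a Polish space, independent of $G_{\mathbf i}$. Call $F$ *elementary* if it is a bounded Borel function of finitely many $U_{\mathbf i}$ and finitely many Gaussian coordinates, with a bounded gradient $DF$ in the latter that is continuous in them. The space $\mathbb D^{1,2}$ is the closure of the elementary variables for the norm
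$$\|F\|_{1,2}^2=\mathrm E|F|^2+\mathrm E\|DF\|^2$$
(see Nualart 2006). For a vector $F$, the rows of $DF$ are the gradients of its components, and $\Gamma(F)=DF\,DF^\top$ is its Malliavin matrix. Let $\nu(\Gamma,c)$ be the number of eigenvalues of $\Gamma$ smaller than $c^2$.

**Assumption 2.1** For every $\eta>0$ there is $F\in\mathbb D^{1,2}$ with $\mathrm P\big(F=X_{\mathbf 0},\ \det\Gamma(F)>0\big)\ge1-\eta$.

This holds if $X_{\mathbf 0}\in\mathbb D^{1,2}$ and $\det\Gamma(X_{\mathbf 0})>0$ almost surely. For example, it holds for every Gaussian Volterra field of finite order that has a density, whatever its square-summable kernels (Nourdin, Nualart and Poly 2013).

**Assumption 2.2** $X_{\mathbf 0}\in\mathbb D^{1,2}$, and $\displaystyle\lim_{c\downarrow0}\limsup_{\mathbf n\to\infty}\hat{\mathbf n}^{-1}\mathrm E\,\nu\big(\Gamma(X_{\mathcal I_{\mathbf n}}),c\big)=0$.

Assumption 2.2 implies Assumption 2.1, because the sites with singular $\Gamma(X_{\mathbf j})$ give linearly independent null vectors of $\Gamma(X_{\mathcal I_{\mathbf n}})$.

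**Theorem 2.1** *Under Assumption 2.1, $X_{\mathbf 0}$ has a density and $\kappa(m)\to0$ as $m\to\infty$. If (1.3) also holds, then $J_{\mathbf n}\to0$ almost surely.*

The consistency statement is one instance of a transfer principle. For a countable class $\mathcal H$ of Borel functions bounded by one in absolute value, set
$$\Delta(X;\Lambda,\mathcal H)=\frac1{|\Lambda|}\sup_{h\in\mathcal H}\Big|\sum_{\mathbf j\in\Lambda}\big(h(X_{\mathbf j})-\mathrm Eh(X_{\mathbf 0})\big)\Big| .$$

**Theorem 2.2** *For every stationary field, every finite $\Lambda$ and every $m\ge1$,*
$$\mathrm E\Delta(X;\Lambda,\mathcal H)\le m^N\,\mathrm E\Delta(Y;\Lambda,\mathcal H)+2\kappa(m).\tag{2.1}$$
*Suppose that $\kappa(m)\to0$. Then, for any classes $\mathcal H_{\mathbf n}$, the condition $\mathrm E\Delta(Y;\mathcal I_{\mathbf n},\mathcal H_{\mathbf n})\to0$ implies $\Delta(X;\mathcal I_{\mathbf n},\mathcal H_{\mathbf n})\to0$ almost surely. In particular, if $X_{\mathbf 0}$ has a density, (1.3) implies $J_{\mathbf n}\to0$ almost surely.*

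Thus, under Assumption 2.1, every such uniform law of large numbers for i.i.d. data carries over to the field. By (2.1), convergence in mean holds on sampling regions of any shape. Assumption 2.2 gives more.

**Theorem 2.3** *Under Assumption 2.2, for each $\mathbf n$ there are a coupling of $X_{\mathcal I_{\mathbf n}}$ with $Y_{\mathcal I_{\mathbf n}}$ and a random permutation $\varpi$ of $\mathcal I_{\mathbf n}$ such that*
$$\mathrm E\big|\{\mathbf j\in\mathcal I_{\mathbf n}:X_{\mathbf j}\ne Y_{\varpi(\mathbf j)}\}\big|=o(\hat{\mathbf n}).\tag{2.2}$$
*Moreover, the following are equivalent: $J_{\mathbf n}\to0$ in probability; $J_{\mathbf n}\to0$ almost surely; condition (1.3).*

Assumption 2.1 alone does not give (2.2). The process $X_j=\max(G_j,G_{j+1})$ satisfies it, yet has ties with positive frequency.

The tool behind Theorems 2.1 and 2.3 is the following.

**Theorem 2.4** *Let $G$ be a standard Gaussian vector in $\mathbb R^n$, and let $R=R(G)\in\mathbb D^{1,2}$ take values in $\mathbb R^n$. If $\|R\|_{1,2}^2\le\varepsilon^2n$, then*
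$$\bar d(G+R,\,G)\le C\varepsilon^{2/5},$$
*where $C$ does not depend on $n$ or $R$.*

The map $G\mapsto G+R(G)$ need not be injective, and its Jacobian matrix may be singular everywhere. We do not claim that the exponent $2/5$ is optimal.

## 3 Linear random fields

In the linear case no Gaussian structure is needed.

**Theorem 3.1** *Let $\{X_{\mathbf j}\}$ satisfy (1.2). Suppose that $e_{\mathbf 0}$ has a density and that $\sum a_{\mathbf i}a_{\mathbf i}^\top$ is nonsingular. Then $X_{\mathbf 0}$ has a density, $\kappa(m)\to0$, and (1.3) implies $J_{\mathbf n}\to0$ almost surely.*

The proof is in Section 6. Nonsingularity is necessary for $f$ to exist.

The theorem bears on testing for spatial interaction, an application proposed by Hallin, Lu and Tran. The translates of a nonzero square-summable array are linearly independent, as one sees by Fourier transformation. So if a scalar field satisfies the hypotheses, then so does $(X_{\mathbf j},X_{\mathbf j+\mathbf u})$ for every lag $\mathbf u\neq\mathbf 0$. Hence, when $b\to0$ and $\hat{\mathbf n}b^2\to\infty$, the $L_1$ distance between the estimated joint density and the product of the estimated marginals converges almost surely to its population value.

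Such fields can be very far from mixing. Let $N=1$, take Gaussian innovations, and let $a_i$ be the Fourier coefficients of the indicator of
$$\{\theta\in[-\pi,\pi]:\ \operatorname{dist}(m\theta,2\pi\mathbb Z)\ge2^{-m}\text{ for all }m\ge1\}.$$
This set has positive measure. For every $m$, the spectral density of $\{X_{mj}\}$ vanishes near zero. By the Szegő–Kolmogorov theorem, $X_0$ is a function of $X_{-m},X_{-2m},\dots$. Nevertheless $\kappa(m)\to0$.

**Corollary 3.1** *Let $\{X_{\mathbf j}\}$ satisfy (1.2). Suppose that $e_{\mathbf 0}$ has an almost everywhere continuous density, and that the Fourier series of $(a_{\mathbf i})$ has rank $d$ almost everywhere. Then the conclusions of Theorem 2.3 hold.*

**Proof.** The density is almost everywhere the increasing limit of its infima over dyadic cubes. It is therefore a countable mixture of uniform laws on cubes of side at most one. So we may write $e_{\mathbf i}=u_{\mathbf i}+w_{\mathbf i}\Phi(G_{\mathbf i})$, where $U_{\mathbf i}=(u_{\mathbf i},w_{\mathbf i})$, $0<w_{\mathbf i}\le1$, and the normal distribution function $\Phi$ acts coordinatewise. Then $X_{\mathbf j}\in\mathbb D^{1,2}$. Its derivative in $G_{\mathbf k}$ is $a_{\mathbf j-\mathbf k}W_{\mathbf k}$, where the $W_{\mathbf k}$ are i.i.d. bounded diagonal matrices with positive diagonal.

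Put $T=(a_{\mathbf j-\mathbf k})_{\mathbf j,\mathbf k\in\mathcal I_{\mathbf n}}$ and $W=\operatorname{diag}(W_{\mathbf k})_{\mathbf k\in\mathcal I_{\mathbf n}}$. Since $\Gamma(X_{\mathcal I_{\mathbf n}})\ge TW^2T^\top$, the minimax principle gives
$$\nu\big(\Gamma(X_{\mathcal I_{\mathbf n}}),c^2\big)\le\nu(TT^\top,c)+\nu(W^2,c).$$
The empirical law of the singular values of the multilevel block Toeplitz matrix $T$ converges to the law of the singular values of its symbol at a uniformly chosen frequency (Tilli 1998). That law has no atom at zero, and neither has the law of any diagonal entry of $W_{\mathbf 0}$. Assumption 2.2 follows. □

The next example, in the spirit of Györfi and Lugosi (1992), shows that the density of $e_{\mathbf 0}$ cannot be dropped from Theorem 3.1. Taking its innovations as the $U_{\mathbf i}$ also shows that nondegeneracy in Assumption 2.1 cannot be replaced by the existence of $f$.

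**Proposition 3.1** *Let $d=1$. For every $K$ and every sequence $b_{\mathbf n}\to0$, there is a linear field with symmetric $\pm1$ innovations that has a density and satisfies $\limsup\mathrm EJ_{\mathbf n}=2$.*

**Proof.** Take $X_{\mathbf j}=\sum_{l\ge1}Z^l_{\mathbf j}$ with $Z^l_{\mathbf j}=2^{-l}|Q_l|^{-1/2}\sum_{\mathbf i\in Q_l}e_{\mathbf j-\mathbf i}$, where the disjoint cubes $Q_l$ are chosen successively.

Let $\gamma_l=N(0,\sum_{k>l}4^{-k})$. By the central limit theorem and Scheffé's lemma, $\mathcal L(Z^l_{\mathbf 0})*\gamma_l$ is within $2^{-l}$ of $\gamma_{l-1}$ in total variation if $Q_l$ is large enough. The absolutely continuous laws $\mathcal L(\sum_{k\le l}Z^k_{\mathbf 0})*\gamma_l$ then form a Cauchy sequence in total variation. Their weak limit is $\mathcal L(X_{\mathbf 0})$, so $f$ exists.

Once $Q_1,\dots,Q_l$ are chosen, $\sum_{k\le l}Z^k_{\mathbf j}$ takes values in a finite set $A_l$. Choose $\mathbf n=\mathbf n(l)$ with $\min_kn_k\ge l$ and $|A_l|b_{\mathbf n}\le l^{-2}$. Require all later cubes to be so large that
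$$\mathrm E\max_{\mathbf j\in\mathcal I_{\mathbf n}}|Z^k_{\mathbf j}-Z^k_{\mathbf 0}|\le2^{-k}b_{\mathbf n},\qquad k>l .$$
This is possible because $\mathrm E|Z^k_{\mathbf j}-Z^k_{\mathbf 0}|^2\le|Q_k\triangle(Q_k+\mathbf j)|/|Q_k|$. With probability at least $1-2^{-l}$, all observations lie within $b_{\mathbf n}$ of one translate of $A_l$. In that case $f_{\mathbf n}$ puts mass at least $\int_{|x|\le l-1}K$ on a set of Lebesgue measure at most $2/l$. The mass of $f$ on such sets tends to zero uniformly, so $J_{\mathbf n(l)}\to2$ in probability. □

## 4 Preliminaries and lemmas

We use the following standard facts. The infimum defining $\bar d$ is attained, and $\bar d$ satisfies the triangle inequality. It does not increase when the same coordinatewise maps, or independent coordinatewise randomizations, are applied to both arguments. It is at most the expected distance between the conditional laws given a common random element, by Kantorovich duality (Villani 2003, Theorem 1.3).

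Write $h$ for differential entropy and $\mathcal D$ for relative entropy. The inequality of Marton (1986) states that, for a product measure $\mu$ with $n$ factors,
$$\bar d(X,\mu)\le\big(\mathcal D(X\|\mu)/2n\big)^{1/2}.\tag{4.1}$$

The first lemma is needed only for Theorem 3.1.

**Lemma 4.1** *For each $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. For every $n\times n$ matrix $A$ with $\|A\|^2\le\varepsilon^2n$, there is a diagonal $0$–$1$ matrix $\Pi$ such that $\operatorname{tr}(I-\Pi)\le\eta n$ and $|\det(I+\Pi A)|\ge e^{-\eta n}$.*

**Proof.** Let $\delta=\eta/4$. There is a constant $c_\delta$ such that, for every $\lambda\in\mathbb C$, the average of $\log|1+s\lambda|$ over $s\in[1-\delta,1]$ is at least $-c_\delta|\lambda|$. This is clear for $|\lambda|\le1/2$. Otherwise it follows from $|1+s\lambda|\ge|s+\operatorname{Re}\lambda^{-1}|/2$.

The eigenvalues of $A$ satisfy $\sum|\lambda_i|\le\sqrt n\|A\|\le\varepsilon n$. Hence $|\det(I+sA)|\ge e^{-c_\delta\varepsilon n}$ for some $s\in[1-\delta,1]$. Let $\Pi$ have independent Bernoulli$(s)$ diagonal entries, and put $z=\operatorname{tr}(I-\Pi)$. Then $\mathrm E\det(I+\Pi A)=\det(I+sA)$ by multilinearity, and $\mathrm Ee^z\le e^{2\delta n}$. Some realization therefore satisfies
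$$|\det(I+\Pi A)|\ge e^{z-(c_\delta\varepsilon+2\delta)n}.$$
By Hadamard's inequality the left side is at most $e^{\varepsilon n}$. Both claims follow if $(1+c_\delta)\varepsilon\le\eta/2$. □

Let $G',G''$ be independent copies of the Gaussian innovation field, independent of $U$, and put $H=(G',U)$.

**Lemma 4.2** *Let $F\in\mathbb D^{1,2}$ and $\varepsilon>0$. There are $t\in(0,1)$ and an integer $r$ such that, when $G=\sqrt{1-t^2}\,G'+tG''$,*
$$F=\mu+t(BG''+R),\qquad \mathrm E|R|^2+\mathrm E\|DF-B\|^2\le\varepsilon^2 .$$
*Here $\mu$ and $B$ are functions of $(H_{\mathbf i})_{|\mathbf i|\le r}$. The matrix $B$ has finitely many nonzero columns, all belonging to sites $|\mathbf i|\le r$. The derivative of $R$ with respect to $G''$ is $DF-B$.*

**Proof.** Choose an elementary $F_1$ with $\|F-F_1\|_{1,2}\le\varepsilon/6$, and put $B=DF_1(G',U)$. By bounded convergence, $DF-B$ has $L_2$ norm at most $\varepsilon/3$ when $t$ is small. Fix such a $t$. Given $H$, the variable $F/t-BG''$ has derivative $DF-B$. The Gaussian Poincaré inequality bounds the $L_2$ norm of $(F-\mathrm E[F|H])/t-BG''$ by $\varepsilon/3$. Finally, let $\mu$ be a function of finitely many $H_{\mathbf i}$ that is within $t\varepsilon/3$ of $\mathrm E[F|H]$ in $L_2$. □

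The next lemma uses the stopping construction of Cuculescu (1971).

**Lemma 4.3** *Let $A$ be a square-integrable random $n\times n$ matrix, $(\mathcal F_l)_{l\ge0}$ a filtration, $A_l=\mathrm E[A|\mathcal F_l]$, and $\lambda>0$. There are adapted subspaces $V_0\subset V_1\subset\cdots$ of $\mathbb R^n$, with union $V_\infty$, such that $\mathrm E\dim V_\infty\le\lambda^{-2}\mathrm E\|A\|^2$ and*
$$|(I+A_l)^\top x|\ge\operatorname{dist}(x,V_l)-\lambda|x|\qquad\text{for all }x\text{ and }l .$$

**Proof.** Put $\Sigma_l=\mathrm E[A^\top A|\mathcal F_l]\ge A_l^\top A_l$ and $P_{-1}=I$. Within the range of $P_{l-1}$, take the span of the eigenvectors of $P_{l-1}\Sigma_lP_{l-1}$ with eigenvalue at most $\lambda^2$. Let $P_l$ be the orthogonal projection onto this span, and let $V_l=\ker P_l$. Then
$$\lambda^2\,\mathrm E\operatorname{tr}(P_{l-1}-P_l)\le\mathrm E\operatorname{tr}\big((P_{l-1}-P_l)\Sigma_l\big)=\mathrm E\operatorname{tr}\big((P_{l-1}-P_l)A^\top A\big).$$
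Summing over $l$ gives the dimension bound. The operator norm of $A_lP_l$ is at most $\lambda$, so $|(I+A_l)^\top x|\ge|P_lx+P_lA_l^\top x|\ge|P_lx|-\lambda|x|$. □

We now bound the entropy of a martingale whose steps decrease geometrically. The essential point is that the losses at the different scales are summable. The argument is related to the freezing of coefficients in Fournier and Printems (2010) and to the martingale embeddings of Eldan, Mikulincer and Zhai (2020).

**Lemma 4.4** *Let $\zeta_1,\dots,\zeta_{L+1}$ be independent standard Gaussian vectors in $\mathbb R^p$, and let $\mathcal F_l=\sigma(\zeta_1,\dots,\zeta_l)$. Let $M_0,\dots,M_L$ be adapted square-integrable $n\times p$ matrices with $M_lM_l^\top\ge\sigma^2I$, where $0<\sigma\le1$. Let $r_1,\dots,r_L$ be adapted square-integrable vectors with $\mathrm E[r_l|\mathcal F_{l-1}]=0$ and $\mathrm E[r_l\zeta_l^\top|\mathcal F_{l-1}]=0$. Put $\Theta_l=\mathrm E[M_l-M_{l-1}|\mathcal F_{l-1}]$ and*
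$$\mathcal V=\sum_{l=1}^L\mathrm E\big(|r_l|^2+\|M_l-M_{l-1}\|^2+\|\Theta_l\|_*\big).$$
*Then the vector $\Psi=\sum_{l=1}^L2^{-l/2}(M_{l-1}\zeta_l+r_l)+2^{-L/2}M_L\zeta_{L+1}$ satisfies*
$$h(\Psi)\ge\tfrac n2\log(2\pi e)+\tfrac12\mathrm E\log\det(M_LM_L^\top)-4\sigma^{-2}\mathcal V .$$

**Proof.** Set $Z_L=\zeta_{L+1}$ and $\Psi_L=M_LZ_L$. Define recursively
$$Z_{l-1}=\frac{\zeta_l+Z_l}{\sqrt2},\qquad\Psi_{l-1}=\frac{M_{l-1}\zeta_l+r_l+\Psi_l}{\sqrt2},\qquad\mathcal E_l=\Psi_l-M_lZ_l .$$
Then $\Psi_0=\Psi$, and $Z_l$ is standard Gaussian and independent of $\mathcal F_l$.

(a) *Size of the errors.* We have $\mathcal E_L=0$ and $\sqrt2\,\mathcal E_{l-1}=r_l+(M_l-M_{l-1})Z_l+\mathcal E_l$. The first two terms on the right are orthogonal. Minkowski's inequality in $\ell_2(L_2)$ gives
$$\sum_l\mathrm E|\mathcal E_l|^2\le(\sqrt2-1)^{-2}\mathcal V\le6\mathcal V.\tag{4.2}$$

(b) *One step.* Fix $l$. Let $\Omega=(M_{l-1}M_{l-1}^\top)^{-1/2}$, $O=\Omega M_{l-1}$, and $Z^*=(\zeta_l-Z_l)/\sqrt2$. The operator norm of $\Omega$ is at most $1/\sigma$, the rows of $O$ are orthonormal, and
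$$O\zeta_l-\Omega\Psi_{l-1}/\sqrt2=(OZ^*-\Omega\mathcal E_{l-1})/\sqrt2 .$$
This vector has second moment $(n+\chi_l)/2$, where
$$\chi_l=\mathrm E|\Omega\mathcal E_{l-1}|^2-2\,\mathrm E\langle OZ^*,\Omega\mathcal E_{l-1}\rangle .$$
Gaussian laws maximize entropy for a given second moment, so
$$h(O\zeta_l\mid\Psi_{l-1},\mathcal F_{l-1})\le\tfrac n2\log\big(2\pi e\,(n+\chi_l)/2n\big).$$
Given $\mathcal F_{l-1}$, the vector $O\zeta_l$ is standard Gaussian. The conditional mutual information therefore satisfies
$$I(\Psi_{l-1};\zeta_l\mid\mathcal F_{l-1})\ge I(\Psi_{l-1};O\zeta_l\mid\mathcal F_{l-1})\ge\tfrac n2\log2-\tfrac12\chi_l .$$
Also $h(\Psi_{l-1}|\mathcal F_l)=h(\Psi_l|\mathcal F_l)-\frac n2\log2$. Adding these relations yields
$$h(\Psi_{l-1}|\mathcal F_{l-1})\ge h(\Psi_l|\mathcal F_l)-\tfrac12\chi_l.\tag{4.3}$$
These entropies are finite, by backward induction and the finiteness of second moments.

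(c) *The cross term.* Let $c_i=2^{-(i-l+1)/2}$ for $l\le i\le L$, $c_{L+1}=c_L$, and $r_{L+1}=0$. Then
$$\mathcal E_{l-1}=\sum_{i=l}^{L+1}c_i\big((M_{i-1}-M_{l-1})\zeta_i+r_i\big),\qquad Z^*=c_l\zeta_l-\sum_{i=l+1}^{L+1}c_i\zeta_i .$$
Both are sums of martingale differences. Using the assumption on $r_i$, we get
$$\mathrm E[\mathcal E_{l-1}Z^{*\top}|\mathcal F_{l-1}]=-\sum_{i>l}c_i^2\,\mathrm E[M_{i-1}-M_{l-1}|\mathcal F_{l-1}]=-\sum_{k=l}^L2^{-(k-l+1)}\mathrm E[\Theta_k|\mathcal F_{l-1}].$$
Consequently
$$|\mathrm E\langle OZ^*,\Omega\mathcal E_{l-1}\rangle|\le\sigma^{-1}\sum_{k=l}^L2^{-(k-l+1)}\mathrm E\|\Theta_k\|_* .$$
Together with (4.2), this gives $\sum_l\chi_l\le8\sigma^{-2}\mathcal V$. It remains to sum (4.3) over $l$ and to note that $\Psi_L$ is Gaussian given $\mathcal F_L$, with covariance $M_LM_L^\top$. □

## 5 Selection of coordinates and transport inequality

Lemma 4.4 requires matrices whose singular values stay away from zero. We obtain them by discarding a few rows. For a single matrix this is a restricted invertibility problem of the kind studied by Bourgain and Tzafriri (1987). Here the rows must be chosen in an adapted way, and the number discarded *after the start* must be much smaller than the number discarded at the start. The selection rule below is modelled on the load-counting algorithm of Bar-Yehuda and Even (1981).

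**Lemma 5.1** *Let $V_0\subset V_1\subset\cdots$ be adapted random subspaces of $\mathbb R^n$, let $k=\mathrm E\dim V_\infty$, and let $0<\delta<1$. There are a nonrandom set $T\subset\{1,\dots,n\}$ and adapted sets $T^c\supset S_0\supset S_1\supset\cdots$, with intersection $S_\infty$, such that*
$$|T|\le2\delta n,\qquad\mathrm E|T^c\setminus S_\infty|\le1600\,k/\delta,$$
*and $\operatorname{dist}(x,V_l)\ge\frac15\sqrt\delta\,|x|$ for every $x$ supported on $S_l$.*

**Proof.** If $k=0$, discard nothing. Otherwise put $\theta=\delta/25$, and first take $T$ random. Its indicators $\tau_j$ are i.i.d. Bernoulli$(\delta)$ and independent of the filtration.

(a) *The rule.* Each coordinate $j$ carries a load $\ell_j$, initially zero. The current set is always $S=\{j\notin T:\ell_j<1\}$. At time $l$, as long as some unit vector $u\in V_l$ has $\sum_{j\in S}u_j^2>1-\theta$, choose one measurably and add $u_j^2$ to $\ell_j$ for every $j$. When no such vector remains, put $S_l=S$.

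A coordinate receives a total load of less than $2$ while it belongs to $S$. After $\mathsf N$ choices, therefore,
$$\sum_j\ell_j=\mathsf N,\qquad\sum_j\min(\ell_j,2)\ge(1-\theta)\mathsf N,\qquad\sum_{j\in T}\ell_j\le\theta\mathsf N.\tag{5.1}$$
In particular, only finitely many choices are ever made. From now on $\mathsf N$ denotes their total number, and $u^1,\dots,u^{\mathsf N}$ are the chosen vectors. Clearly $|T^c\setminus S_\infty|\le\mathsf N$.

If $x$ is supported on $S_l$, then $\langle u,x\rangle^2\le(1-\theta)|x|^2$ for every unit $u\in V_l$. Hence $\operatorname{dist}(x,V_l)^2\ge\theta|x|^2$, as required.

(b) *A uniform bound.* Condition on $V=V_\infty$. Let $\phi(s)=\min(s^2,1)$ and
$$\Xi=\sup_{u\in V}\Big[\sum_j(\delta-\tau_j)\phi(u_j)-\theta|u|^2\Big].$$
Put $w=\tau'-\tau$, where $\tau'$ is an independent copy of $\tau$, and let $P_V$ be the projection onto $V$. By Jensen's inequality and the contraction principle,
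$$\mathrm E\,\Xi\le\mathrm E\sup_{u\in V}\Big[\sum_jw_j\phi(u_j)-\theta|u|^2\Big]\le\mathrm E\sup_{u\in V}\big[2\langle w,u\rangle-\theta|u|^2\big]=\frac{\mathrm E|P_Vw|^2}\theta\le50\dim V.$$
The contraction step is the usual one (Ledoux and Talagrand 1991, Section 4.5), and it tolerates the quadratic term. Indeed, averaging over the sign of one $w_j$ gives
$$\tfrac12\sup_{u,u'}\big[\beta(u)+\beta(u')+|w_j|(\phi(u_j)-\phi(u'_j))\big],$$
where $\beta$ collects the other terms. Since $\phi$ is $2$-Lipschitz and $u,u'$ may be interchanged, replacing $\phi(s)$ by $2s$ cannot decrease this expression.

(c) *Counting the choices.* Every $u\in V$ satisfies
$$\Xi\ge\delta\sum_j\phi(u_j)-\sum_{j\in T}u_j^2-\theta|u|^2.$$
Apply this to $u=\sum_ig_iu^i$, with new independent standard normal variables $g_i$, and average over them. Each $u_j$ is $N(0,\ell_j)$, so the average of $\phi(u_j)$ is at least $0.3\min(\ell_j,1)\ge0.15\min(\ell_j,2)$. By (5.1),
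$$\Xi\ge\big(0.15\,\delta(1-\theta)-2\theta\big)\mathsf N\ge\delta\mathsf N/16 .$$
Hence $\mathrm E\mathsf N\le800k/\delta$. Finally, fix a value of $T$ for which $|T|/(\delta n)+\delta\,\mathrm E[\mathsf N|T]/(800k)\le2$. □

**Proof of Theorem 2.4.** We may assume $0<\varepsilon<1$. Put $\delta=\varepsilon^{2/5}$ and $\sigma=\sqrt\delta/10$. Let $\zeta_l=(\xi_l,\xi_l')$, $l\ge1$, be independent standard Gaussian vectors in $\mathbb R^n\times\mathbb R^n$, with natural filtration $(\mathcal F_l)$. Realize $G$ as $\sum_{l\ge1}2^{-l/2}\xi_l$.

(a) *Martingale expansion.* Put $A_l=\mathrm E[DR|\mathcal F_l]$, and define $\rho_l$ by
$$\mathrm E[R|\mathcal F_l]-\mathrm E[R|\mathcal F_{l-1}]=2^{-l/2}(A_{l-1}\xi_l+\rho_l).$$
Given $\mathcal F_{l-1}$, the vector $\rho_l$ is a centered function of $\xi_l$. Its derivative $A_l-A_{l-1}$ is also centered. Gaussian integration by parts gives $\mathrm E[\rho_l\zeta_l^\top|\mathcal F_{l-1}]=0$, and the Poincaré inequality gives
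$$\sum_l\mathrm E|\rho_l|^2\le\sum_l\mathrm E\|A_l-A_{l-1}\|^2\le\varepsilon^2n.\tag{5.2}$$

(b) *Modification.* Apply Lemma 4.3 with $A=DR$ and $\lambda=\sigma$, and then Lemma 5.1. This produces sets with
$$|T|\le2\delta n,\qquad\mathrm E|T^c\setminus S_\infty|\le C\varepsilon^2\delta^{-2}n.\tag{5.3}$$
Moreover, $|(I+A_l)^\top x|\ge\sigma|x|$ for $x$ supported on $S_l$. Let $\Pi_l$ be the coordinate projection onto $S_l$, and set
$$M_l=\big[\,\Pi_l(I+A_l),\ I-\Pi_l\,\big],\qquad r_l=\Pi_{l-1}\rho_l .$$
Thus a discarded coordinate is continued with the fresh noise $\xi'$, and $M_lM_l^\top\ge\sigma^2I$.

Let $\Psi^{(L)}$ be $\mathrm ER$ plus the vector $\Psi$ of Lemma 4.4. By martingale convergence, $\Psi^{(L)}$ tends in $L_2$ to a limit $\Psi^{(\infty)}$. By construction,
$$\Psi^{(\infty)}_j=G_j+R_j\quad\text{almost surely on }\{j\in S_\infty\}.\tag{5.4}$$

(c) *Variation.* We have
$$M_l-M_{l-1}=\big[\Pi_{l-1}(A_l-A_{l-1}),\,0\big]+\Upsilon_l,\qquad\Upsilon_l=(\Pi_{l-1}-\Pi_l)\big[-(I+A_l),\,I\big].$$
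The first term is a martingale difference, controlled by (5.2). Let $\alpha_j$ be the supremum over $l$ of the norm of row $j$ of $A_l$. Doob's inequality gives $\mathrm E\sum\alpha_j^2\le4\varepsilon^2n$.

Row $j$ of $\Upsilon_l$ vanishes unless $j\in S_{l-1}\setminus S_l$. In that case its squared norm lies between $1$ and $3+2\alpha_j^2$. The trace norm is at most the sum of the row norms, so
$$\sum_l\|\Upsilon_l\|_*\le\sum_l\|\Upsilon_l\|^2\le3|T^c\setminus S_\infty|+2\sum_j\alpha_j^2 .$$
By (5.2) and (5.3), $\mathcal V\le C\varepsilon^2\delta^{-2}n$ for every $L$. The initially discarded set $T$ does not enter this bound.

(d) *Entropy.* The matrix $[\Pi_L,I-\Pi_L]$ has orthonormal rows. By Mirsky's perturbation inequality, the singular values $s_i\ge\sigma$ of $M_L$ satisfy $\sum(s_i-1)^2\le\|A_L\|^2$. Since $\log s_i\ge-|s_i-1|/\sigma$,
$$\tfrac12\mathrm E\log\det(M_LM_L^\top)\ge-\varepsilon n/\sigma .$$
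Next, split $\Psi^{(L)}$ into three parts: $\mathrm ER$, the terms $[\Pi_{l-1},I-\Pi_{l-1}]\zeta_l$, and the terms containing $A_{l-1}$ or $\rho_l$. Their $L_2$ norms are at most $\varepsilon\sqrt n$, $\sqrt n$ and $2\varepsilon\sqrt n$ respectively. Hence $\mathrm E|\Psi^{(L)}|^2\le(1+3\varepsilon)^2n$.

Let $\gamma$ be the law of $G$. Lemma 4.4 now gives
$$\mathcal D(\Psi^{(L)}\|\gamma)=-h(\Psi^{(L)})+\tfrac n2\log2\pi+\tfrac12\mathrm E|\Psi^{(L)}|^2\le Cn\big(\varepsilon\delta^{-1/2}+\varepsilon^2\delta^{-3}\big)\le Cn\varepsilon^{4/5}.$$
By lower semicontinuity, the same bound holds for $\Psi^{(\infty)}$. Thus (4.1) gives $\bar d(\Psi^{(\infty)},G)\le C\varepsilon^{2/5}$. By (5.3) and (5.4),
$$\bar d(G+R,\Psi^{(\infty)})\le2\delta+C\varepsilon^2\delta^{-2}\le C\varepsilon^{2/5}.$$
The triangle inequality completes the proof. □

We shall apply the theorem in the following form.

**Lemma 5.2** *Let $G$ be a standard Gaussian sequence, and let $B$ be a nonrandom matrix with $n$ rows and finitely many nonzero columns. Let $R=R(G)$ take values in $\mathbb R^n$, with $\|R\|^2_{1,2}\le\varepsilon^2n$. Let $c>0$, $0<\delta<1$ and $s=c\sqrt\delta/5$. There are a random vector $W$ and an independent standard Gaussian vector $\xi$ in $\mathbb R^n$ such that both $BG$ and $BG+R$ are within $\bar d$-distance*
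$$C\Big(\delta+\frac{\nu(BB^\top,c)}{\delta n}+\Big(\frac\varepsilon s\Big)^{2/5}\Big)\tag{5.5}$$
*of $W+s\xi$.*

**Proof.** Apply Lemma 5.1 to the fixed subspace spanned by the eigenvectors of $BB^\top$ with eigenvalue below $c^2$. We obtain a set $S$ with $|S^c|\le2\delta n+1600\,\nu(BB^\top,c)/\delta$ whose rows $B_S$ satisfy $B_SB_S^\top\ge s^2I$.

The matrix $Q=sB_S^\top(B_SB_S^\top)^{-1}$ is a contraction. We may therefore write
$$G=Q\xi_S+(I-QQ^\top)^{1/2}\tilde G,$$
with $\tilde G$ standard Gaussian and independent of $\xi$. Then $B_SG=W_S+s\xi_S$, where $W_S$ is a function of $\tilde G$. Put $W=0$ outside $S$. This proves the claim for $BG$.

On $S$, the vector $BG+R$ equals $W_S+s(\xi_S+R_S/s)$. The derivative of $R_S$ in $\xi_S$ is $DR_S\,Q$, whose norm is at most $\|DR\|$. Apply Theorem 2.4 conditionally on $\tilde G$, and average using Jensen's inequality. □

## 6 Proofs of the main results

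**Proof of Theorem 2.2.** Split $\Lambda$ along the $m^N$ cosets of $m\mathbb Z^N$. Each part is $m$-separated and can be coupled optimally with i.i.d. variables. Each disagreement changes the supremum by at most $2$. By Jensen's inequality, the expected supremum of the centered i.i.d. sum over a part is at most that over $\Lambda$. This proves (2.1).

For almost sure convergence, fix a coset $\mathcal C$. There is a jointly stationary coupling of $X_{\mathcal C}$ and $Y_{\mathcal C}$ with $\mathrm P(X_{\mathbf j}\ne Y_{\mathbf j})\le\kappa(m)$. To construct it, take an optimal coupling on a large cube of $\mathcal C$, extend it to the two whole fields, and average its translates over that cube. These averages have fixed marginals, so they are tight. Any limit point is stationary, and the bound passes to the limit because $\{x\ne y\}$ is open.

Under this coupling, the frequency of disagreements in $\mathcal C\cap\mathcal I_{\mathbf n}$ converges almost surely to a variable with mean at most $\kappa(m)$. This is the multiparameter ergodic theorem for bounded functions (Krengel 1985, Section 6.1).

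The supremum over $\mathcal H_{\mathbf n}$ of the centered $Y$-sum on $\mathcal C\cap\mathcal I_{\mathbf n}$ has mean $o(\hat{\mathbf n})$. By the inequality of McDiarmid (1989), it exceeds its mean by $\eta\hat{\mathbf n}$ with probability at most $e^{-\eta^2\hat{\mathbf n}/2}$. These probabilities are summable over $\mathbf n$, so the supremum is $o(\hat{\mathbf n})$ almost surely. Summing over the cosets,
$$\mathrm E\limsup_{\mathbf n\to\infty}\Delta(X;\mathcal I_{\mathbf n},\mathcal H_{\mathbf n})\le2\kappa(m),$$
and we let $m\to\infty$.

Finally, let $\mathcal H_{\mathbf n}$ consist of the functions $y\mapsto\int\varphi(y+bz)K(z)\,dz$, where $\varphi$ ranges over the rational step functions with $|\varphi|\le1$. Then $\Delta(X;\mathcal I_{\mathbf n},\mathcal H_{\mathbf n})=\int|f_{\mathbf n}-\mathrm Ef_{\mathbf n}|$. Under (1.3), the bias $\int|\mathrm Ef_{\mathbf n}-f|$ tends to zero, and Devroye's theorem gives $\mathrm E\Delta(Y;\mathcal I_{\mathbf n},\mathcal H_{\mathbf n})\to0$. Hence $J_{\mathbf n}\to0$ almost surely. □

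**Proof of Theorem 2.1.** Fix $\eta\in(0,1)$. By Assumption 2.1, there are $F\in\mathbb D^{1,2}$ and $c>0$ with
$$\mathrm P\big(F=X_{\mathbf 0},\ \Gamma(F)\ge4c^2I\big)\ge1-\eta.$$
Choose $\delta$, $s$ and $\varepsilon$ so that
$$\delta=\sqrt\eta,\qquad s=c\sqrt\delta/5,\qquad\varepsilon^2\le\eta c^2,\qquad(\varepsilon/s)^{2/5}\le\sqrt\eta.\tag{6.1}$$
Apply Lemma 4.2 and translate the decomposition to every site:
$$F_{\mathbf j}=X^*_{\mathbf j}+tR_{\mathbf j},\qquad X^*_{\mathbf j}=\mu_{\mathbf j}+tB_{\mathbf j}G''.\tag{6.2}$$
By Chebyshev's inequality, $B_{\mathbf j}B_{\mathbf j}^\top\ge c^2I$ with probability at least $1-2\eta$.

Let $\Lambda$ be $m$-separated with $m>2r$. The variables $X^*_{\mathbf j}$, $\mathbf j\in\Lambda$, depend on disjoint boxes, so they are i.i.d. Stack the $B_{\mathbf j}$ into a matrix $\mathbf B$ with $n=d|\Lambda|$ rows. Then $\mathbf B\mathbf B^\top$ is block diagonal, and $\mathrm E\nu(\mathbf B\mathbf B^\top,c)\le2\eta n$.

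Apply Lemma 5.2 conditionally on $H$, with the conditional Sobolev norm of $(R_{\mathbf j})_{\mathbf j\in\Lambda}$. By Jensen's inequality and (6.1), the expectation of (5.5) is at most $C\sqrt\eta$. Passing from scalar coordinates to sites costs a factor $d$, and $\mathrm P(F_{\mathbf j}\ne X_{\mathbf j})\le\eta$. Therefore
$$\bar d(X_\Lambda,X^*_\Lambda)\le Cd\sqrt\eta.$$

When $\Lambda$ is a single site, this bounds the total variation distance between $X_{\mathbf 0}$ and $X^*_{\mathbf 0}$. Two consequences follow. First, $\bar d(X_\Lambda^*,Y_\Lambda)\le Cd\sqrt\eta$, so $\kappa(m)\le Cd\sqrt\eta$ for all $m>2r$. Second, $X_{\mathbf 0}$ has a density, because $X^*_{\mathbf 0}$ has an absolutely continuous part of mass at least $1-2\eta$ and $\eta$ is arbitrary. Theorem 2.2 completes the proof. □

**Proof of Theorem 2.3.** Fix $\eta\in(0,1)$. Choose $c$ so that $\mathrm E\nu(\Gamma(X_{\mathcal I_{\mathbf n}}),2c)\le\eta\hat{\mathbf n}$ for large $\mathbf n$. Use (6.1) and (6.2) with $F=X_{\mathbf 0}$, and now stack the $B_{\mathbf j}$ over $\Lambda=\mathcal I_{\mathbf n}$. The matrix $\mathbf B-DX_\Lambda$ has at most $c^{-2}\|\mathbf B-DX_\Lambda\|^2$ singular values above $c$. The minimax principle therefore gives
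$$\mathrm E\nu(\mathbf B\mathbf B^\top,c)\le\mathrm E\nu(\Gamma(X_\Lambda),2c)+c^{-2}\varepsilon^2\hat{\mathbf n}\le2\eta\hat{\mathbf n}.$$
By Lemma 5.2, conditionally on $H$, the sample $X_\Lambda$ is close to a vector $W+ts\,\xi$, with $\xi$ standard Gaussian and independent of $W$. The expected $\bar d$-distance is at most $Cd\sqrt\eta$. The number $ts$ does not depend on $\mathbf n$.

Partition $\mathbb R^d$ into a grid of equal cubes. Let $\mathcal U$ replace each observation, independently, by a uniform point of its cube. (Locally uniform processes are used in a related way by Arlotto and Steele 2016.) If the grid is fine enough, $\mathcal U$ moves $f$, and every law $N(w,t^2s^2I_d)$, by at most $\eta$ in total variation. Fix such a grid, independently of $\mathbf n$. Conditioning on $W$ shows that $\mathcal U$ moves $W+ts\,\xi$ by at most $\eta$ in $\bar d$. Hence
$$\bar d(X_\Lambda,\mathcal UX_\Lambda)\le Cd\sqrt\eta,\qquad\bar d(Y_\Lambda,\mathcal UY_\Lambda)\le\eta .$$

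Both fields are ergodic, with the same marginal law. By the mean ergodic theorem, the sum over all cubes of the absolute differences between their counts has expectation $o(\hat{\mathbf n})$. Using the same uniform points within each cube, we can match all but $o(\hat{\mathbf n})$ points of $\mathcal UX_\Lambda$ and $\mathcal UY_\Lambda$ in expectation. Gluing the three couplings and letting $\eta\to0$ proves (2.2).

The statistic $J_{\mathbf n}$ is symmetric in the observations, and it changes by at most $2/\hat{\mathbf n}$ when one of them is changed. By (2.2), it tends to zero in probability for $X$ exactly when it does for $Y$. By Devroye's theorem, this happens exactly under (1.3). Finally, (1.3) implies almost sure convergence by Theorem 2.1. □

**Proof of Theorem 3.1.** Choose a finite set $\mathcal N\subset\mathbb Z^N$ such that the $d\times p$ matrix $B=(a_{\mathbf i})_{\mathbf i\in\mathcal N}$, with $p=\tilde d|\mathcal N|$, has a right inverse $B^+$. The vectors $Z_{\mathbf j}=(e_{\mathbf j-\mathbf i})_{\mathbf i\in\mathcal N}$ have a density on $\mathbb R^p$. Since $X_{\mathbf 0}$ is $BZ_{\mathbf 0}$ plus an independent vector, it has a density too.

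(a) *A reference law.* Fix $\eta\in(0,1)$. Choose a bounded Borel set $Q$, on which the density of $Z_{\mathbf 0}$ is bounded, with $\mathrm P(Z_{\mathbf 0}\in Q)\ge1-\eta$. Let $q$ be the conditional density of $Z_{\mathbf 0}$ given $Z_{\mathbf 0}\in Q$.

There is a density $\psi$ with Lipschitz logarithm such that $\mathcal D(q\|\psi)\le\eta$. Indeed, let $k_t$ be the density proportional to $e^{-|x|/t}$, and take $\psi=(1-s)\,q*k_t+sk_1$. On $Q$, $\log\psi$ is bounded uniformly in $t$. Bounded convergence gives $\limsup_{t\to0}\mathcal D(q\|\psi)\le-\log(1-s)$, so small $s$ and $t$ suffice. Let $\lambda$ be the Lipschitz constant of $\log\psi$.

(b) *Conditioning.* Take $r$ with $\mathcal N\subset[-r,r]^N$. Put $X^{(r)}_{\mathbf j}=\sum_{|\mathbf i|\le r}a_{\mathbf i}e_{\mathbf j-\mathbf i}$, $v(r)=\sum_{|\mathbf i|>r}\|a_{\mathbf i}\|^2$, and
$$Z'_{\mathbf j}=Z_{\mathbf j}+B^+(X_{\mathbf j}-X^{(r)}_{\mathbf j}).$$
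Let $\Lambda$ be $(2r+1)$-separated, and let $\Lambda'=\{\mathbf j\in\Lambda:Z_{\mathbf j}\in Q\}$. Let $\mathcal G$ be generated by $\Lambda'$, by the $Z_{\mathbf j}$ with $\mathbf j\in\Lambda\setminus\Lambda'$, and by the innovations that belong to no $Z_{\mathbf j}$ with $\mathbf j\in\Lambda$. For $\mathbf j\in\Lambda$, the vector
$$X_{\mathbf j}-BZ'_{\mathbf j}=X^{(r)}_{\mathbf j}-BZ_{\mathbf j}$$
is $\mathcal G$-measurable. To couple $X_\Lambda$ with $X^{(r)}_\Lambda$, it therefore suffices to couple $Z=Z_{\Lambda'}$ and $Z'=Z'_{\Lambda'}$ given $\mathcal G$.

(c) *Coupling.* Given $\mathcal G$, the vector $Z$ has density $q^{\otimes\Lambda'}$, and $Z'$ equals $Z+AZ$ plus a constant, where $\|A\|^2\le\|B^+\|^2v(r)|\Lambda'|$. For $r$ large, independently of $\Lambda$, Lemma 4.1 applies and provides a matrix $\Pi$. The vector $\tilde Z=Z+\Pi(Z'-Z)$ differs from $Z'$ at no more than $\eta p|\Lambda|$ sites, and $h(\tilde Z)\ge h(Z)-\eta p|\Lambda|$. Hence, conditionally on $\mathcal G$,
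$$\mathcal D(\tilde Z\|\psi^{\otimes\Lambda'})\le\eta(1+p)|\Lambda|+\lambda\sum_{\mathbf j\in\Lambda}\mathrm E\big[\,|Z'_{\mathbf j}-Z_{\mathbf j}|\ \big|\ \mathcal G\big].$$
The last term has mean at most $\lambda\|B^+\|v(r)^{1/2}|\Lambda|$, which is below $\eta|\Lambda|$ for large $r$. Apply (4.1) to both $Z$ and $\tilde Z$, with reference measure $\psi^{\otimes\Lambda'}$, and average. This gives
$$\bar d(X_\Lambda,X^{(r)}_\Lambda)\le Cp\sqrt\eta.$$

The $X^{(r)}_{\mathbf j}$, $\mathbf j\in\Lambda$, are i.i.d. The one-site case of this bound shows that their law is within $Cp\sqrt\eta$ of that of $X_{\mathbf 0}$ in total variation. Thus $\kappa(m)\le Cp\sqrt\eta$ for $m>2r$. Since $p$ does not depend on $\eta$, we get $\kappa(m)\to0$, and Theorem 2.2 applies. □
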